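# A SHORT PROOF OF PROJECTED STATIONARITY FOR GHOST HYPERGRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Ghost method for optimistic bilevel learning takes projected steps along the scaled difference of two value-function adjoints. Its main theorem gives stationarity rates for exact and inexact directions, an almost-sure guarantee for the randomized algorithm, and a linear rate for the optimistic value up to a bias. We give a self-contained proof of all four conclusions. The existing proof imports the theorem that a conservative field is a gradient almost everywhere, which rests on Rademacher's theorem, Lebesgue differentiation, and measurable-selection theory. We instead compare the lexicographically first and last elements of the field and apply Fubini's theorem. One inequality for the whole trajectory then gives every rate, and one scalar inequality gives every bias bound. No hypothesis is strengthened, and the two constants in the inexact rate improve from 4 and 4 to 2 and 1.

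## 1 INTRODUCTION

When a training problem has many minimizers, optimistic bilevel learning scores a hyperparameter $\lambda$ by the smallest validation loss among them. This score $\Phi(\lambda)$ is hard to differentiate. The paper *Ghost Hypergradients* (Anonymous, 2026), cited below as GH, works instead with

$$G(\lambda)=\inf_{w\in\mathcal W(\lambda)}\mathcal L_{\rm tr}(w,\lambda),\qquad V_\tau(\lambda)=\inf_{w\in\mathcal W(\lambda)}\{\mathcal L_{\rm tr}(w,\lambda)+\tau\mathcal L_{\rm val}(w,\lambda)\},\qquad \Delta_\tau=\frac{V_\tau-G}{\tau}.\tag{1}$$

Its algorithm reads generalized derivatives of $G$ and $V_\tau$ at a common random point and uses their scaled difference as a gradient of $\Delta_\tau$.

The convergence guarantee is GH Theorem 5, which Appendix C.12 of that paper calls its main theorem. It depends on three facts:

- $\Delta_\tau$ is close to $\Phi$.
- Exact readouts at a random point are true gradients.
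- Projected descent tolerates gradient errors.

The second fact is the deepest, and GH obtains it by citing Bolte & Pauwels (2021, Theorem 1). Their proof uses almost-everywhere differentiability to identify each of countably many selections of a conservative field with the gradient. It then concludes that the field is single-valued almost everywhere.

The argument becomes simpler in the opposite order. Single-valuedness can be proved first, by integrating two explicit selections. Differentiability then follows from continuity.

**Contributions.** First, we prove the almost-everywhere gradient property with no differentiation theorem and no selection theorem. This is the principal simplification. Second, we replace the separate exact and inexact descent analyses by one estimate with smaller constants. Third, we condense the bias bounds of GH Theorem 1 and Corollary 1 into one application of a classical penalty argument. Together these prove GH Theorem 5 in full without assuming any result of GH.

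## 2 RELATED WORK

**Conservative fields.** Proposition 2 below is due to Bolte & Pauwels (2021); only its proof is at issue here. Their Remark 1 already compares maximal and minimal circulations along a curve, and our argument applies that idea coordinate by coordinate. Lexicographic selection is a classical way to obtain measurability (Filippov, 1962). Passing from a singleton generalized derivative to differentiability parallels Clarke (1990, Proposition 2.2.4) and the theory of essentially smooth functions (Borwein & Moors, 1997). Gfrerer & Outrata (2024) prove an analogous almost-everywhere result for semismooth derivatives. We know of no earlier proof of Proposition 2 by two lexicographic selections.

**Value-function penalties.** Combining an error bound with a Lipschitz objective is the standard route to exact penalization and regularization (Clarke, 1990, Proposition 2.4.3; Friedlander & Tseng, 2007). Shen et al. (2023) and Kwon et al. (2023) develop bilevel versions, and Chen et al. (2024) treat general Hölder exponents. Proposition 1 is a compact arrangement of this known idea.

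Yang et al. (2026) also evaluate both lower problems at one random point, and they obtain Clarke stationarity for the hyperobjective itself. Their Proposition 2.3(b), like GH Lemma 1, identifies readouts with gradients by an envelope argument. That argument uses a fixed feasible set and losses differentiable in $\lambda$, so it does not cover the general readouts of GH Theorem 5.

**Inexact projected gradients.** The descent analysis in GH follows the pattern of Ghadimi et al. (2016): bound the computed steps, then pass to the true residual by nonexpansiveness. We start from the same descent inequality but use firm nonexpansiveness, written as membership in a ball (Bauschke & Combettes, 2017, Chapter 4). The projected Polyak–Łojasiewicz (PL) condition below appears in Li & Li (2018). Appendix A compares the proofs.

## 3 PROBLEM AND VALUE-GAP NOTATION

Let $\Lambda\subseteq\mathbb R^m$ be the outer feasible set and let $\tau>0$. Write $S(\lambda)$ and $S_\tau(\lambda)$ for the solution sets of the two minimization problems in (1). Put

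$$\Phi(\lambda)=\min_{w\in S(\lambda)}\mathcal L_{\rm val}(w,\lambda),\qquad v_0=G,\qquad v_\tau=V_\tau .$$

**Definition 1 (Conservative field).** Let $U\subseteq\mathbb R^m$ be open and $h:U\to\mathbb R$ locally Lipschitz. Let $D:U\rightrightarrows\mathbb R^m$ be locally bounded, with closed graph and nonempty compact values. We call $D$ *conservative for $h$* if

$$h(\gamma(1))-h(\gamma(0))=\int_0^1\langle v(t),\dot\gamma(t)\rangle\,dt\tag{2}$$

whenever $\gamma:[0,1]\to U$ is absolutely continuous and $v$ is measurable with $v(t)\in D(\gamma(t))$.

## 4 THE GHOST ORACLE AND ALGORITHM

Let $\Lambda$ be closed and convex, with Euclidean projection $\Pi$, and let $\mathbb B$ be the closed unit ball. For $s\in\{0,\tau\}$, a solver for the problem defining $v_s(\lambda)$ returns a certificate $z$. A readout map converts it to a vector $\mathrm{Adj}_s(\lambda,z)\in\mathbb R^m$.

**Algorithm 1 (GH, with constant step).** Fix $\lambda^0\in\Lambda$, a step $\eta>0$, and radii $\delta_t\in(0,\bar\delta]$. For $t=0,1,\dots$:

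1. Sample $q_t$ from a density supported in $\mathbb B$, independently of the past. Set $\bar\lambda_t=\lambda^t+\delta_tq_t$.
2. For $s\in\{0,\tau\}$, obtain a certificate $\tilde z_{s,t}$ at $\bar\lambda_t$ and set $u_{s,t}=\mathrm{Adj}_s(\bar\lambda_t,\tilde z_{s,t})$.
3. Set $d_t=(u_{\tau,t}-u_{0,t})/\tau$ and $\lambda^{t+1}=\Pi(\lambda^t-\eta d_t)$.

Stationarity is measured by

$$\mathcal G(\lambda)=\frac{\lambda-\Pi(\lambda-\eta\nabla\Delta_\tau(\lambda))}{\eta}.$$

## 5 MAIN THEORY

We state the bias bound, then the oracle results, then the convergence theorem. Appendix B proves them in that order. Assumption 1 keeps only the parts of GH Assumption 1 that we use; in particular, it omits definability. Assumptions 2 and 3 are those of GH, with its standing hypothesis on the fields written out.

**Assumption 1 (Error bound).** There are sets $K\subseteq\Lambda$ and $\mathcal N_K$ and constants $\bar\tau,L_K,\kappa_K,M_K>0$, $m_K\in\mathbb R$, $\theta\in(0,1]$ such that, for $\lambda\in K$ and $0<\tau\le\bar\tau$:

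- $S(\lambda)$ and $S_\tau(\lambda)$ are nonempty subsets of $\mathcal N_K$, and the minimum defining $\Phi(\lambda)$ is attained.
- On $\mathcal N_K$, the function $\mathcal L_{\rm val}(\cdot,\lambda)$ is $L_K$-Lipschitz and at least $m_K$. Also $\Phi(\lambda)-m_K\le M_K$.
- Every $w\in\mathcal W(\lambda)\cap\mathcal N_K$ satisfies $\operatorname{dist}(w,S(\lambda))\le\kappa_K(\mathcal L_{\rm tr}(w,\lambda)-G(\lambda))^\theta$.

**Proposition 1 (Bias; GH Theorem 1 and Corollary 1).** *Under Assumption 1, let $C_K=L_K\kappa_KM_K^\theta$. For $0<\tau\le\bar\tau$ we have $0\le\Phi-\Delta_\tau\le b_\tau$ on $K$, where*

$$b_\tau=\begin{cases}\min\{C_K\tau^\theta,\ (\kappa_KL_K)^{1/(1-\theta)}\tau^{\theta/(1-\theta)}\},&\theta<1,\\ C_K\tau,&\theta=1,\ \tau\kappa_KL_K\ge1,\\ 0,&\theta=1,\ \tau\kappa_KL_K<1.\end{cases}$$

*In the last case, every point of $S_\tau(\lambda)$ lies in $S(\lambda)$ and has validation loss $\Phi(\lambda)$.*

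The next result explains why a random evaluation point suffices.

**Proposition 2 (Gradient almost everywhere; Bolte & Pauwels).** *Let $D$ be conservative for $h$ on $U$. Outside a Borel set of Lebesgue measure zero, $h$ is differentiable and $D=\{\nabla h\}$.*

**Assumption 2 (Certified readouts).** The set $U\supseteq\Lambda+\bar\delta\mathbb B$ is open. For each $s\in\{0,\tau\}$:

- The function $v_s$ is locally Lipschitz on $U$ and has a conservative field $D_s$ there.
- For each $\lambda\in U$, the map $\mathrm{Adj}_s(\lambda,\cdot)$ is $B_s$-Lipschitz and sends a nonempty closed set $Z_s(\lambda)$ of exact certificates into $D_s(\lambda)$.
- The solver's residuals $R_{s,t}$ satisfy $\operatorname{dist}(\tilde z_{s,t},Z_s(\bar\lambda_t))\le\kappa_sR_{s,t}^{\alpha_s}$, with constants $\kappa_s,\alpha_s>0$.

**Assumption 3 (Smooth surrogate).** The gradient $\nabla\Delta_\tau$ exists and is $L_\tau$-Lipschitz on $U$.

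**Proposition 3 (Direction error; GH Theorem 4).** *Under Assumption 2, almost surely, for all $t$ and $s\in\{0,\tau\}$, every $z\in Z_s(\bar\lambda_t)$ has readout $\nabla v_s(\bar\lambda_t)$, and*

$$\|u_{s,t}-\nabla v_s(\bar\lambda_t)\|\le\varepsilon_{s,t}:=B_s\kappa_sR_{s,t}^{\alpha_s}.$$

*If Assumption 3 also holds, then on the same event*

$$\|d_t-\nabla\Delta_\tau(\lambda^t)\|\le L_\tau\delta_t\|q_t\|+\frac{\varepsilon_{0,t}+\varepsilon_{\tau,t}}{\tau}.\tag{3}$$

**Theorem 1 (Projected stationarity; GH Theorem 5 with smaller constants).** *Let $\Lambda$ be closed and convex. Assume that $\Delta_\tau$ is differentiable near $\Lambda$, has an $L_\tau$-Lipschitz gradient on $\Lambda$, and has a finite infimum $\Delta_\tau^{\inf}$ over $\Lambda$. Take $\lambda^0\in\Lambda$ and $0<\eta<2/L_\tau$, and let $\lambda^{t+1}=\Pi(\lambda^t-\eta d_t)$. Put*

$$c=1-L_\tau\eta/2,\qquad A_t=\Delta_\tau(\lambda^t)-\Delta_\tau^{\inf}.$$

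*The following hold for all $T\ge1$.*

**(a)** *If $d_t=\nabla\Delta_\tau(\lambda^t)$ for all $t$, then*

$$\min_{t<T}\|\mathcal G(\lambda^t)\|^2\le\frac{A_0}{\eta cT}.$$

**(b)** *If $\|d_t-\nabla\Delta_\tau(\lambda^t)\|\le\rho_t$ for all $t$, then*

$$\min_{t<T}\|\mathcal G(\lambda^t)\|^2\le\frac{2A_0}{\eta cT}+\frac1{c^2T}\sum_{t<T}\rho_t^2.\tag{4}$$

**(c)** *Under Assumptions 2 and 3, Algorithm 1 almost surely satisfies (4) for all $T$, with $\rho_t$ the right side of (3). On that event, if $\delta_t\to0$ and $R_{0,t},R_{\tau,t}\to0$, then $\min_{t<T}\|\mathcal G(\lambda^t)\|\to0$.*

**(d)** *Suppose the directions are exact, $\frac12\|\mathcal G\|^2\ge\mu(\Delta_\tau-\Delta_\tau^{\inf})$ on $\Lambda$, and $0<2\eta c\mu\le1$. Then $A_T\le(1-2\eta c\mu)^TA_0$. If also Assumption 1 holds with $\Lambda\subseteq K$ and $\tau\le\bar\tau$, then*

$$\Phi(\lambda^T)-\inf_\Lambda\Phi\le(1-2\eta c\mu)^TA_0+b_\tau.$$

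GH states (4) with coefficient 4 on both terms, so Theorem 1 implies its statement.

## 6 CONCLUSION AND LIMITATIONS

The full convergence theorem for Ghost follows from elementary calculus, the projection inequality, and Fubini's theorem. Our comparison of simplicity counts the proof of the theorem that GH imports. For a reader who takes that theorem as given, the remaining savings are more modest: repeated arguments are merged and two constants improve. As in GH, stationarity concerns the smooth surrogate at fixed $\tau$, and only function values transfer to $\Phi$.

## A SUPPLEMENTARY COMPARISON WITH RELATED WORK

Table 1: Ingredients of the two proofs.

| Step | GH, including the result it imports | This paper |
|---|---|---|
| Bias | Lemmas 2–4, Theorem 1, and a second argument for Corollary 1 | The scalar inequality (5) |
| Selections of the field | A measurable-selection theorem and a countable dense family of selections | Two explicit selections |
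| Gradient almost everywhere | Lebesgue differentiation, measurability of Dini derivatives, Fubini, and Rademacher | Fubini and continuity |
| Rates | Lemmas 9 and 10, each followed by its own summation | The trajectory inequality (6) |

## B PROOFS FOR THE MAIN THEORY

### B.1 Proof of the bias bound

*Proof of Proposition 1.* Fix $\lambda\in K$ and omit it from the notation. Take $w\in S_\tau$ and set

$$g=\mathcal L_{\rm tr}(w)-G\ge0,\qquad y=\Phi-\mathcal L_{\rm val}(w)\le M_K.$$

Evaluating the tilted objective at a point of $S$ that attains $\Phi$ gives $V_\tau\le G+\tau\Phi$. Hence

$$0\le\Phi-\Delta_\tau=y-g/\tau\le y,$$

and in particular $g\le\tau y$. For every $w'\in S$ we have $y\le\mathcal L_{\rm val}(w')-\mathcal L_{\rm val}(w)\le L_K\|w'-w\|$. Taking the infimum over $w'$ and using the error bound yields

$$y\le\kappa_KL_K\,g^\theta\le\kappa_KL_K(\tau y)^\theta.\tag{5}$$

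Inserting $y\le M_K$ on the right gives $y\le C_K\tau^\theta$. If $\theta<1$, solving (5) gives $y\le(\kappa_KL_K\tau^\theta)^{1/(1-\theta)}$. If $\theta=1$ and $\tau\kappa_KL_K<1$, then (5) forces $y=0$, and hence $g=0$. ∎

### B.2 Proof of the almost-everywhere gradient property

*Proof of Proposition 2.* Local boundedness and the closed graph give the following property:

$(*)$ If $\lambda_k\to\lambda\in U$ and $z_k\in D(\lambda_k)$, then a subsequence of $(z_k)$ converges to a point of $D(\lambda)$.

*Step 1: two selections.* Let $a(\lambda)$ and $b(\lambda)$ be the lexicographically first and last points of the compact set $D(\lambda)$. Thus

$$b_i(\lambda)=\max\{z_i:\ z\in D(\lambda),\ z_j=b_j(\lambda)\text{ for }j<i\},$$

and $a$ is defined likewise with minima. By $(*)$, the set

$$E_i=\{(\lambda,y)\in U\times\mathbb R^i:\ \text{some }z\in D(\lambda)\text{ has }z_j=y_j\text{ for }j<i\text{ and }z_i\ge y_i\}$$

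is closed in $U\times\mathbb R^i$. We have $b_i(\lambda)\ge r$ exactly when $(\lambda,b_1(\lambda),\dots,b_{i-1}(\lambda),r)\in E_i$. Induction on $i$ therefore shows that $b$ is Borel. The same argument applied to $-D$ shows that $a$ is Borel. Both are locally bounded.

*Step 2: they agree almost everywhere.* Let $Q\subset U$ be a compact box with sides parallel to the axes. On any segment in $Q$ parallel to the $i$th axis, (2) shows that $a_i$ and $b_i$ have the same integral, namely the increment of $h$. By Fubini's theorem,

$$\int_Q(b_i-a_i)=0.$$

Suppose $a_j=b_j$ almost everywhere on $Q$ for all $j<i$, which is vacuous for $i=1$. The lexicographic order then makes the integrand nonnegative almost everywhere, so it vanishes almost everywhere. By induction, $a=b$ almost everywhere on $Q$. Countably many such boxes cover $U$, so the Borel set $N=\{a\ne b\}$ is null.

*Step 3: agreement gives a gradient.* Let $\lambda\in U\setminus N$. The first and last points of $D(\lambda)$ coincide, so $D(\lambda)=\{b(\lambda)\}$. By $(*)$, the map $b:U\to\mathbb R^m$ is continuous at $\lambda$. Applying (2) to a short segment gives

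$$h(\lambda+y)-h(\lambda)=\int_0^1\langle b(\lambda+ty),y\rangle\,dt=\langle b(\lambda),y\rangle+o(\|y\|).$$

Thus $h$ is differentiable at $\lambda$, with gradient $b(\lambda)$. ∎

### B.3 Proof of the direction bound

*Proof of Proposition 3.* Let $N$ be the union of the null sets that Proposition 2 gives for $D_0$ and $D_\tau$. Since $q_t$ has a density and is independent of $\lambda^t$, we have $\mathbb P(\lambda^t+\delta_tq_t\in N)=0$. Hence, almost surely, $\bar\lambda_t\in U\setminus N$ for all $t$.

On this event, each $z\in Z_s(\bar\lambda_t)$ has its readout in $D_s(\bar\lambda_t)=\{\nabla v_s(\bar\lambda_t)\}$. Therefore

$$\|u_{s,t}-\nabla v_s(\bar\lambda_t)\|\le B_s\inf_{z\in Z_s(\bar\lambda_t)}\|\tilde z_{s,t}-z\|\le\varepsilon_{s,t}.$$

It follows that $\|d_t-\nabla\Delta_\tau(\bar\lambda_t)\|\le(\varepsilon_{0,t}+\varepsilon_{\tau,t})/\tau$. Under Assumption 3, moving from $\bar\lambda_t$ to $\lambda^t$ changes $\nabla\Delta_\tau$ by at most $L_\tau\delta_t\|q_t\|$. This gives (3). ∎

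### B.4 Proof of the convergence theorem

In the setting of Theorem 1, with arbitrary directions $d_t$, define

$$p_t=\mathcal G(\lambda^t),\qquad r_t=\frac{\lambda^t-\lambda^{t+1}}{\eta},\qquad e_t=d_t-\nabla\Delta_\tau(\lambda^t).$$

Stack these over $0\le t<T$ into vectors $p,r,e\in\mathbb R^{mT}$, with the Euclidean norm.

**Lemma 1 (Trajectory inequality).** *The radicand below is nonnegative, and*

$$\|p\|\le\sqrt{\frac{A_0-A_T}{\eta c}+\frac{\|e\|^2}{4c^2}}+\frac{\|e\|}{2c}.\tag{6}$$

*Proof.* The optimality condition for projection gives $\langle x-\Pi x,\Pi y-\Pi x\rangle\le0$. Adding the same inequality with $x$ and $y$ exchanged gives

$$\|\Pi x-\Pi y\|^2\le\langle x-y,\Pi x-\Pi y\rangle.$$

Take $y=\lambda^t-\eta d_t$. The choices $x=\lambda^t$ and $x=\lambda^t-\eta\nabla\Delta_\tau(\lambda^t)$ yield, respectively,

$$\|r_t\|^2\le\langle d_t,r_t\rangle,\qquad\|r_t-p_t\|^2\le\langle e_t,r_t-p_t\rangle.\tag{7}$$

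Integrate the Lipschitz gradient along $[\lambda^t,\lambda^{t+1}]\subseteq\Lambda$ and use the first inequality in (7):

$$A_t-A_{t+1}\ge\eta\langle d_t-e_t,r_t\rangle-\tfrac12L_\tau\eta^2\|r_t\|^2\ge\eta\big(c\|r_t\|^2-\langle e_t,r_t\rangle\big).\tag{8}$$

Sum (8) over $t<T$, and do the same with the second inequality in (7). Completing the square in each sum gives

$$\Big\|r-\frac e{2c}\Big\|^2\le\frac{A_0-A_T}{\eta c}+\frac{\|e\|^2}{4c^2},\qquad\Big\|r-p-\frac e2\Big\|\le\frac{\|e\|}2.$$

Since $0<c\le1$, the triangle inequality applied to

$$p=\Big(r-\frac e{2c}\Big)-\Big(r-p-\frac e2\Big)+\Big(\frac1{2c}-\frac12\Big)e$$

proves (6). ∎

*Proof of Theorem 1.* Note that $A_T\ge0$ and $T\min_{t<T}\|p_t\|^2\le\|p\|^2$.

**(a)** Set $e=0$ in (6).

**(b)** Square (6) and use $(x+y)^2\le2x^2+2y^2$. This gives $\|p\|^2\le2A_0/(\eta c)+\|e\|^2/c^2$, and $\|e\|^2\le\sum_{t<T}\rho_t^2$.

**(c)** Apply (b) on the event of Proposition 3. If the radii and residuals tend to zero, then $\rho_t\to0$, so the averages of $\rho_t^2$ tend to zero as well.

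**(d)** Apply (6) with $e=0$ to the single step starting at $\lambda^t$. Together with the PL inequality, it gives

$$A_t-A_{t+1}\ge\eta c\|p_t\|^2\ge2\eta c\mu A_t.$$

Hence $A_T\le(1-2\eta c\mu)^TA_0$. Under the additional hypotheses, Proposition 1 gives $\Delta_\tau\le\Phi\le\Delta_\tau+b_\tau$ on $\Lambda$. Therefore $\Phi(\lambda^T)-\inf_\Lambda\Phi\le A_T+b_\tau$. ∎
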